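\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Optimal 1-NN Prototypes for Twisted Geometries:\\ Lie Brackets Determine the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prototype methods replace a training set by a few labeled points, and how few depends on the geometry of the classes. Concentric circles are a known difficult case, but it has been unclear what makes a geometry difficult and how difficult it can be. We answer both questions for classes that are level sets, spaced $1/N$ apart, of a smooth map $f:\R^d\to\R^m$. We assume a constant-rank condition, and a curvature condition that is vacuous for typical maps with $m\ge2$. The minimum number of 1-Nearest Neighbor prototypes is then $\Theta(N^\kappa)$, where $\kappa=\sum_{i=1}^d w_i/(2w_i-1)$ and $w_i$ is the length of Lie brackets of $\nabla f_1,\dots,\nabla f_m$ needed to span $i$ dimensions. For regression with $n$ freely placed prototypes, the best error is $\Theta(n^{-1/\kappa})$ in every $L^q$ norm. Thus the twisting of classes around each other is a source of difficulty distinct from margin and curvature. In $\R^3$, about $N^2$ coaxial circles need $\Theta(N^{5/2})$ prototypes, while as many Hopf circles, or twisted straight lines, need $\Theta(N^{8/3})$. We also find the largest value of $\kappa$ in every dimension and show that it is the typical value.
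\end{abstract}

\section{Background}

A 1-Nearest Neighbor (1NN) classifier stores labeled points and gives each query the label of the closest one. Its memory and query time grow with the number of stored points, so one would like to keep only a small set of prototypes that still classifies the data correctly \citep{hart}. Finding a smallest such set is NP-hard \citep{wilfong}. The standard general guarantee uses the margin: if different classes are at least $\gamma$ apart, then a $\gamma$-net suffices \citep{gkn}. In a bounded part of $\R^d$ this gives $O(\gamma^{-d})$ prototypes, whatever the shape of the classes.

\citet{lo} found that common prototype methods fail on $N$ concentric circles. \citet{source} analyzed this dataset with evenly spaced prototypes on each circle. They showed that about $\pi N^{3/2}$ prototypes suffice when all circles receive equally many, and obtained order $N^2$ when the numbers must differ. They called the geometry pathological and proposed identifying and studying others. A related line of work approximates scalar functions by constants on convex cells. There, $n$ long and thin cells give error $O(n^{-2/(d+1)})$ in place of $n^{-1/d}$, and curvature prevents further improvement \citep{davydov,dks}. For $d=2$ this is the same exponent $3/2$, which suggests that margin and curvature are all that matter.

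We show that this fails once the classes have codimension at least two. We consider classes that are level sets of a smooth map $f:\R^d\to\R^m$, so that concentric circles correspond to $f(x)=|x|$. The exponent of the optimal number of prototypes turns out to be determined by how far the planes orthogonal to the classes are from being integrable (Theorem~\ref{thm:exact}). The cause is that a 1NN decision boundary is perpendicular to the segment joining two prototypes. Long cells therefore force the prototypes onto surfaces that cross the classes almost orthogonally, and twisted classes have no large surfaces of this kind. General convex cells face no such constraint, and we obtain a polynomial gap between them and Voronoi cells (Corollary~\ref{cor:convex}). We also identify the most pathological regular geometries in every dimension (Corollary~\ref{cor:worst}). For $2\le m<d$ we know of no earlier general upper bound below the net bound, and no lower bound that detects twisting.

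The weights $w_i$ are standard in sub-Riemannian geometry \citep{montgomery}. They have appeared in nearest neighbor search \citep{varricchio} and quantization \citep{dimarco} when the distance itself is sub-Riemannian. Here the distance is Euclidean, and the brackets come from the labels. Our proofs borrow the scaled exponential charts of \citet{nsw} and the idea of \citet{hormander} of gaining regularity along commutators of flows. Our branching sheets are related in spirit to the general position triangulations of \citet{thurston} and to the branched surfaces of \citet{oertel}.

\section{Theory}

\subsection{Preliminaries}

Let $U\subset\R^d$ be open, and let $f=(f_1,\dots,f_m):U\to\R^m$ be a $C^\infty$ map whose derivative has rank $m$ everywhere. Let $K\subset U$ be compact with nonempty interior, and fix a compact $K_1\subset U$ containing $K$ in its interior. Put $\gamma=1/N$. The \emph{classes} are the sets $f^{-1}(z)$ with $z\in\gamma\Z^m$, and the \emph{data} are the points of $K$ that lie on a class. The data meet $\Theta(N^m)$ classes, and the margin has order $\gamma$.

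We study two problems.

\emph{Classification.} As in \citet{source}, prototypes lie on their classes. A nonempty finite set $P\subset K_1\cap f^{-1}(\gamma\Z^m)$ \emph{perfectly separates} the data if $f(p)=f(x)$ whenever $x$ is a data point and $p$ is a point of $P$ nearest to $x$. Let $\nu(N)$ be the least size of such a set. If $K$ is a union of whole level sets, as for concentric circles, prototypes outside $K$ can be deleted. In that case $\nu(N)$ is the size of a minimum consistent subset of the data.

\emph{Regression.} Now prototypes $p$ may lie anywhere in $\R^d$ and carry any labels $\lambda(p)\in\R^m$. The prediction $\hat f(x)$ is the label of the nearest prototype $p(x)$, with ties broken in a fixed order. Let $\mathcal E_q(n)$ be the infimum of $\|f-\hat f\|_{L^q(K)}$ over all choices of at most $n$ labeled prototypes.

The Lie bracket of two vector fields is $[X,Y]=(DY)X-(DX)Y$. We call the gradients $X_k=\nabla f_k$ brackets of length $1$. The bracket of two brackets of lengths $i$ and $j$ has length $i+j$. Let $V_j(x)$ be the span at $x$ of the brackets of length at most $j$, so that $V_1(x)$ is the normal space of the level set through $x$. The \emph{weights} and the \emph{exponent} at $x$ are
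\begin{equation}\label{eq:kappa}
w_i(x)=\min\{j:\dim V_j(x)\ge i\},\qquad
\kappa(x)=\sum_{i=1}^d\alpha(w_i(x)),\qquad \alpha(w)=\frac{w}{2w-1}.
\end{equation}
Here $\min\emptyset=\infty$ and $\alpha(\infty)=1/2$. The function $\alpha$ is strictly decreasing.

We call $f$ \emph{regular} if each $\dim V_j$ is constant on $U$, and then write $\kappa$ for $\kappa(x)$. Since ranks are lower semicontinuous, every $f$ is regular near each point of an open dense set. We call $f$ \emph{curved at $x$} if $D^2f(x)[u,u]\ne0$ for every nonzero $u$ orthogonal to all the $V_j(x)$. This condition is vacuous if the brackets span $\R^d$ at $x$.

We use two classical facts.
\begin{itemize}
\item A set of diameter $s$ in a Euclidean space lies in a closed ball of radius $s/\sqrt2$ \citep{jung}.
\item For each bracket $Y$ of length $w$ and each sign, there is a composition $T_r^\pm$ of a fixed number of time-$r$ flows of the fields $\pm X_k$ such that
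\begin{equation}\label{eq:comm}
T^\pm_r(x)=x\pm r^wY(x)+O(r^{w+1})
\end{equation}
as $r\to0$, uniformly on compact sets \citep{michor}.
\end{itemize}

\subsection{Upper bounds}

We begin with an informal picture for twisted curves in $\R^3$. Place prototypes where the classes meet a family of surfaces spaced $\ell$ apart. For perfect separation, the surfaces may tilt away from the normal planes by only about $\gamma/\ell$. Twisting forces a surface of radius $r$ to tilt by about $r$, so $r\approx\gamma/\ell$. A surface cannot simply stop, since cells at its edge would spread over many classes. It must merge with a neighbor, which requires $r^2\gtrsim\ell$. This suggests $\ell\approx\gamma^{2/3}$. We now construct such merging surfaces, with one family for each weight.

A \emph{filtration} is a sequence of smooth subbundles $V_1=F_1\subset F_2\subset\cdots$ of $U\times\R^d$ such that the bracket of a section of $F_i$ and a section of $F_j$ is a section of $F_{i+j}$. If $f$ is regular, then $F_j=V_j$ is a filtration. The \emph{layers} of a filtration are the mutually orthogonal bundles
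\[
E_1=F_1,\qquad E_j=F_j\cap F_{j-1}^\perp,\qquad E_\infty=\Big(\bigcup_jF_j\Big)^\perp .
\]
Let $W$ be the finite set of indices of nonzero layers, let $\pi_j(y)$ be the orthogonal projection onto $E_j(y)$, and put $\kappa(F)=\sum_{j\in W}\alpha(j)\dim E_j$.

In this subsection we first fix a small $\eps>0$ and then take $N$ large. Constants in $C$ and $O(\cdot)$ depend on neither, and $o(\cdot)$ refers to $N\to\infty$. Let $L_y$ be the restriction of $Df(y)$ to $E_1(y)$. It is invertible, and $Df(y)=L_y\pi_1(y)$. Set
\[
\ell_1=C_1\gamma,\qquad \ell_j=\eps\gamma^{\alpha(j)}\quad(2\le j\le\infty).
\]
The constant $C_1\ge1$ is chosen so that every $y\in K_1$ has some $z\in\gamma\Z^m$ with $|L_y^{-1}(f(y)-z)|\le\ell_1/10$. We have $\gamma\le\ell_j\le\eps\sqrt\gamma$, and $\ell_i=o(\ell_j)$ for $i<j$. Define the norm
\[
\|t\|_y=\sum_{j\in W}\ell_j|\pi_j(y)t| .
\]
Since $\gamma|t|\le\|t\|_y$ and the projections are Lipschitz in $y$,
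\begin{equation}\label{eq:norm}
\|t\|_x\le(1+C\eps)\|t\|_y\qquad\text{if }|x-y|\le\sqrt\gamma .
\end{equation}
A \emph{$j$-sheet at $y$} is a smooth map $G:B(y,\ell_j)\to E_j(y)$ such that
\begin{equation}\label{eq:sheet}
\|DG(x)t-\pi_j(y)t\|_y\le C_2\eps\|t\|_y\qquad\text{for all }x\in B(y,\ell_j),\ t\in\R^d .
\end{equation}
We say that the sheet \emph{lies in} a set if its zero set does. The constant $C_2$ is supplied by the next lemma.

\begin{lemma}[Branching Sheets]\label{lem:sheets}
There are a constant $C_2$, independent of $\eps$ and $N$, and sets $S_j\subset U$ for $j\in W$, with $S_1=f^{-1}(\gamma\Z^m)$, such that the following hold for all $y\in K_1$.
\begin{enumerate}
\item[(a)] Some $j$-sheet $G$ at $y$ lies in $S_j$ and has $|G(y)|\le\ell_j/10$.
\item[(b)] If $y\in S_j$, some $j$-sheet $G$ at $y$ lies in $S_j$ and has $G(y)=0$.
\item[(c)] The set $S_j\cap B(y,\ell_j)$ is covered by the zero sets of $O(1)$ $j$-sheets at $y$.
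\end{enumerate}
\end{lemma}

\begin{proof}
For $j=1$ use $G(x)=L_y^{-1}(f(x)-z)$ with $z\in\gamma\Z^m$. Then $DG=\pi_1(y)+O(\gamma)$, which gives \eqref{eq:sheet}. Part (a) is the choice of $C_1$, part (b) follows with $z=f(y)$, and part (c) holds because $B(y,\ell_1)$ meets $O(1)$ classes. From now on fix $j\ge2$.

\emph{Step 1: scales.} If $j<\infty$, put $\rho_i=10\eps\gamma^{\min(i,j)/(2j-1)}$ for $i\in W$. If $j=\infty$, put $\rho_i=10\eps$ for finite $i$ and $\rho_\infty=10\eps\sqrt\gamma$. Then
\begin{equation}\label{eq:rho}
10\ell_j=\rho_j\le\rho_i\le10\eps,\qquad
\rho_i\rho_{i'}\le10\eps\rho_{i''}\ \text{ if }i''\le i+i',\qquad
\ell_j^2/\rho_i\le\eps\ell_i\ \text{ if }i\ne j .
\end{equation}
The first two statements are immediate. In the third, the left side equals $\eps\gamma/10$ if $i=1$, and equals $\ell_j/10=o(\ell_i)$ if $i>j$. If $2\le i<j$, it equals $(\eps/10)\gamma^{1-(i-1)/(2j-1)}$, with exponent $1$ when $j=\infty$. This is $o(\ell_i)$ because $\alpha(i)=1-(i-1)/(2i-1)$.

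\emph{Step 2: charts.} Let $g$ be the Riemannian metric $|t|_g^2=\sum_i|\pi_it|^2/\rho_i^2$. Take a compact $K_2\subset U$ containing $K_1$ in its interior. On a ball of fixed radius around each $a\in K_2$, choose a smooth Euclidean orthonormal frame $e^a_1,\dots,e^a_d$, each member of which lies in a layer, ordered by layers. By compactness the frames can be taken from a finite collection with bounded derivatives. Put $Z^a_k=\rho_ie^a_k$ when $e^a_k$ lies in $E_i$. This frame is $g$-orthonormal. By the filtration property and \eqref{eq:rho}, the components of $[Z^a_k,Z^a_l]$ in it are $O(\eps)$.

For $|\xi|<100$, let $\Phi_a(\xi)$ be the time-one flow of $\sum_k\xi_kZ^a_k$ starting at $a$. The corresponding map for the unscaled frame is a diffeomorphism on a ball of fixed radius, and $\rho_i\le10\eps$. So $\Phi_a$ is a diffeomorphism onto its image. Given $\dot\xi\in\R^d$, let $\omega(\tau)$ be the vector of components of $\tau D\Phi_a(\tau\xi)\dot\xi$ in the frame $Z^a$. The variational equation of the flow is
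\[
\omega'=\dot\xi+\Big(\text{components of }\sum_{k,l}\omega_k\xi_l[Z^a_k,Z^a_l]\Big)=\dot\xi+O(\eps|\omega|),\qquad\omega(0)=0 .
\]
Hence the matrix of $D\Phi_a$ in the frame $Z^a$ is $I+O(\eps)$. In particular, $\Phi_a$ changes lengths, measured by $g$ in the image, by a factor $1+O(\eps)$. Its image contains the $g$-ball of radius $90$ about $a$.

Write $\Phi_a^{-1}(x)=(u_a(x),\zeta_a(x))$, where $\zeta_a$ collects the coordinates of layer $j$ and $u_a$ the others. Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\chi_a(x)=\beta(|u_a(x)|),\qquad h_a(x)=\sum_{k\text{ in layer }j}(\Phi_a^{-1}(x))_k\,Z^a_k(x)\in E_j(x).
\]

Let $y\in K_1$. We use the coordinates $(u,\zeta)$ of $\Phi_y$ and express sections of $E_j$ in the frame $Z^y$. Suppose $a\in K_2$ is within $g$-distance $10$ of $y$ and has coordinates $(u^a,\zeta^a)$. The frames $Z^a$ and $Z^y$ differ by an orthogonal matrix that preserves the layers. As a function of $(u,\zeta)$, this matrix has derivative $O(\eps)$. So on the ball of radius $20$, the derivative of $\Phi_a^{-1}\circ\Phi_y$ is within $O(\eps)$ of a constant layer-preserving orthogonal matrix. On this ball it follows that
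\begin{equation}\label{eq:flat}
h_a=\zeta-\zeta^a+O(\eps),\qquad \chi_a=\beta(|u-u^a|)+O(\eps)
\end{equation}
in the $C^1$ norm, and that $|u_a|=|u-u^a|+O(\eps)$ and $|\zeta_a|=|\zeta-\zeta^a|+O(\eps)$ uniformly.

\emph{Step 3: the set $S_j$.} Let $\mathcal A$ be a maximal subset of $K_2$ that is $1/200$-separated in $g$-distance. For an ordered list $A=(a_1,\dots,a_n)$ of distinct points of $\mathcal A$, define on the intersection of their charts
\[
H_A=\sum_{k=1}^n\theta_kh_{a_k},\qquad
\theta_k=\chi_{a_k}\prod_{l<k}(1-\chi_{a_l})\quad(k<n),\qquad
\theta_n=\prod_{l<n}(1-\chi_{a_l}).
\]
The coefficients $\theta_k$ are nonnegative and sum to one. We say that $A$ \emph{certifies} a point $x$ of this intersection if
\begin{enumerate}
\item[(i)] $|u_a(x)|\le3$ and $|\zeta_a(x)|\le2$ for all $a\in A$;
\item[(ii)] $|\zeta_a(b)|\le1$ for all $a,b\in A$;
\item[(iii)] $\chi_a(x)=1$ for some $a\in A$;
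\item[(iv)] $H_A(x)=0$.
\end{enumerate}
Let $S_j$ be the set of points certified by some list. Where (iii) holds, the formula for $\theta_k$ with $k<n$ is also valid for $k=n$. At such a point $x$, therefore, $H_A(x)$ is unchanged if we delete members with $\chi_a(x)=0$ or append members at the end.

\emph{Step 4: lists give sheets.} Only $O(1)$ points of $\mathcal A$ lie within $g$-distance $10$ of $y$. For any list $A$ of such points, \eqref{eq:flat} gives $H_A=\zeta-\varphi_A(u)+O(\eps)$ in $C^1$. Here $\varphi_A(u)$ is a convex combination of the $\zeta^a$, and $|D\varphi_A|\le C$. By \eqref{eq:rho}, the Euclidean ball $B(y,\ell_j)$ lies within $g$-distance $1/10$ of $y$. On it define
\[
G_A(x)=\sum_{k\text{ in layer }j}(H_A(x))_k\,Z^y_k(y)\in E_j(y),
\]
where $(H_A(x))_k$ are the components in the frame $Z^y(x)$. This map has the same zeros as $H_A$. Converting the derivative of $H_A$ to Euclidean units gives
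\[
|DG_A(x)t-\pi_j(y)t|\le C\Big(\eps|\pi_j(x)t|+\sum_{i\ne j}\frac{\rho_j}{\rho_i}|\pi_i(x)t|+|x-y|\,|t|\Big).
\]
The last term accounts for the change of the frame between $x$ and $y$. Multiply by $\ell_j$ and use \eqref{eq:rho}, \eqref{eq:norm}, and $\ell_j|x-y||t|\le\eps^2\gamma|t|\le\eps^2\|t\|_y$. The result is \eqref{eq:sheet}, so $G_A$ is a $j$-sheet at $y$.

\emph{Step 5: the three properties.} By (i), a list certifying a point of $B(y,\ell_j)$ has all its members within $g$-distance $5$ of $y$. There are $O(1)$ such lists, which proves (c).

For (a), take $b\in\mathcal A$ within $g$-distance $1/200$ of $y$. The list $(b)$ satisfies (i)--(iii) throughout $B(y,\ell_j)$, so its sheet lies in $S_j$. Also $|G_{(b)}(y)|\le(1+C\eps)\rho_j/200\le\ell_j/10$.

For (b), let $A$ certify $y$. Delete the members with $|u^a|>5/2$, all of which have $\chi_a(y)=0$. By (ii), the remaining points $\zeta^a$ form a set of diameter at most $1+O(\eps)$. By (iv) and \eqref{eq:flat}, the origin is within $O(\eps)$ of their convex hull, so $|\zeta^a|\le1+O(\eps)$. Jung's theorem gives a point $c$ within $0.72$ of every $\zeta^a$, and hence $|c|\le0.73$. Choose $b\in\mathcal A$ within $g$-distance $1/200$ of $\Phi_y(0,c)$. Append $b$ unless it is already present, and call the new list $A'$.

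For every remaining $a$, both $|\zeta_a(b)|$ and $|\zeta_b(a)|$ are at most $0.73+O(\eps)$, so $A'$ satisfies (ii). Throughout $B(y,\ell_j)$ we have $|u_a|\le2.7$ and $|\zeta_a|\le1.2$ for all $a\in A'$, and $|u_b|\le0.2$. So (i) and (iii) hold on the whole ball, and $G_{A'}$ lies in $S_j$. Finally, $H_{A'}(y)=H_A(y)=0$ by Step 3.
\end{proof}

For $J\subset W$, write $E_J=\bigoplus_{j\in J}E_j(y)$ and $\pi_J=\sum_{j\in J}\pi_j(y)$.

\begin{lemma}[Intersecting Sheets]\label{lem:solve}
Let $J\subset W$ be nonempty, and let $G_j$ be a $j$-sheet at $y$ for each $j\in J$. Put $\ell=\min_{j\in J}\ell_j$ and $G=\sum_{j\in J}G_j$ on $B(y,\ell)$.
\begin{enumerate}
\item[(a)] If $|v|\le\ell/4$ and $\|G(y+v)\|_y\le\ell^2/4$, there is $t\in E_J$ with $G(y+v+t)=0$ and $\ell|t|\le\|t\|_y\le2\|G(y+v)\|_y$.
\item[(b)] Any two zeros $x,x'$ of $G$ satisfy $\|\pi_J(x-x')\|_y\le\|(I-\pi_J)(x-x')\|_y$.
\end{enumerate}
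\end{lemma}

\begin{proof}
Integrating \eqref{eq:sheet} along a segment gives
\begin{equation}\label{eq:lin}
\|G(x)-G(x')-\pi_J(x-x')\|_y\le C\eps\|x-x'\|_y\le\tfrac12\|x-x'\|_y ,
\end{equation}
which implies (b). On the set $\{t\in E_J:\|t\|_y\le2\|G(y+v)\|_y\}$ we have $|t|\le\|t\|_y/\ell\le\ell/2$. By \eqref{eq:lin}, the map $t\mapsto t-G(y+v+t)$ is a contraction of this set into itself. Its fixed point proves (a).
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $F$ be a filtration. For large $N$, there is a set $P$ of $O(N^{\kappa(F)})$ prototypes that perfectly separates the data. Moreover, $|f(x)-f(p)|=O(1/N)$ for every $x\in K$ and every $p\in P$ nearest to $x$.
\end{theorem}

\begin{proof}
Put $\Sigma_{\ge w}=\bigcap_{j\ge w}S_j$ and $\Sigma_{>w}=\bigcap_{j>w}S_j$, where $j$ ranges over $W$ and an empty intersection is $U$. Define $P=\Sigma_{\ge1}\cap K_1$.

\emph{Size.} Let $n_w$ be the least number of balls of radius $\ell_w$, centered in $K_1$, that cover $\Sigma_{\ge w}\cap K_1$. For the largest $w\in W$ we have $n_w\le C\ell_w^{-d}$. For any $w\in W$, Lemma~\ref{lem:sheets}(c) covers the part of $\Sigma_{\ge w}$ in one such ball by $O(1)$ sets $\{G=0\}$, with $J=\{j\in W:j\ge w\}$. By Lemma~\ref{lem:solve}(b), each is a $C$-Lipschitz graph over part of $E_J^\perp$. If $w'$ is the predecessor of $w$ in $W$, it follows that
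\[
n_{w'}\le Cn_w(\ell_w/\ell_{w'})^{\sum_{j<w}\dim E_j}.
\]
For $w=1$, each set $\{G=0\}$ has at most one point, so $|P|\le Cn_1$. Multiplying these bounds gives
\[
|P|\le C\prod_{j\in W}\ell_j^{-\dim E_j}\le C\eps^{-d}N^{\kappa(F)} .
\]

\emph{Two moves.} Let $w\in W$ and $y\in\Sigma_{>w}\cap K_1$. For each $j>w$, Lemma~\ref{lem:sheets}(b) gives a sheet that lies in $S_j$ and vanishes at $y$.
\begin{itemize}
\item \emph{Sliding.} Let $v\in E_w(y)$ with $|v|=O(\ell_w)$. Apply \eqref{eq:lin} and Lemma~\ref{lem:solve}(a) to these sheets. We obtain $y+v+t\in\Sigma_{>w}$ with $t\in\bigoplus_{j>w}E_j(y)$, $\|t\|_y\le C\eps\ell_w^2$ and $|t|=o(\ell_w)$. If $w$ is the largest index, take $t=0$.
\item \emph{Rounding.} Add the $w$-sheet from Lemma~\ref{lem:sheets}(a), and apply Lemma~\ref{lem:solve}(a) with $v=0$. We obtain $y+t\in\Sigma_{\ge w}$ with $\|t\|_y\le\ell_w^2/5$ and $|t|\le\ell_w/5$.
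\end{itemize}
Let $x\in K$. Rounding in every layer, in decreasing order, gives a point of $P$ within $O(\eps\sqrt\gamma)$ of $x$. Let $p\in P$ be nearest to $x$. All points used below are within $O(\eps\sqrt\gamma)$ of $x$. They therefore lie in $K_1$, and \eqref{eq:norm} applies to them.

\emph{Shape of the cells.} Let $M=\max_j|\pi_j(p)(x-p)|/\ell_j$, so that $|(x-p)\cdot t|\le M\|t\|_p$ for all $t$. We claim that $M\le4$. Let the maximum be attained at $w$, and choose $v\in E_w(p)$ with $|v|=\ell_w$ and $(x-p)\cdot v=M\ell_w^2$. Slide from $p$ by $v$, then round in layer $w$ and in each lower layer. This gives $q=p+v+t\in P$ with
\[
\|t\|_p\le\big(\tfrac15+C\eps+o(1)\big)\ell_w^2\le\tfrac12\ell_w^2,\qquad|q-p|\le2\ell_w .
\]
Since $q$ is no closer to $x$ than $p$ is,
\[
\tfrac12M\ell_w^2\le(x-p)\cdot(q-p)\le\tfrac12|q-p|^2\le2\ell_w^2 .
\]
This proves the claim. In particular $|\pi_1(p)(x-p)|\le4\ell_1$, and Taylor's formula gives
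\begin{equation}\label{eq:taylor}
f(x)-f(p)=L_p\pi_1(p)(x-p)+O(\eps^2\gamma)=O(\gamma).
\end{equation}

\emph{Perfect separation.} Suppose $x$ is a data point and $f(x)\ne f(p)$. Put $v=L_p^{-1}(f(x)-f(p))$. Then $\gamma/C\le|v|\le C\gamma$, and $v=\pi_1(p)(x-p)+O(\eps^2\gamma)$ by \eqref{eq:taylor}. Slide from $p$ by $v$ to a point $y\in\Sigma_{>1}$. The sliding correction lies in $\ker Df(p)$, so $f(y)=f(x)+O(\gamma^2)$.

Now round at $y$ using the $1$-sheet of the class $z=f(x)$. By Lemma~\ref{lem:solve}(a), this correction has $\|\cdot\|_y$-norm $O(\gamma^3)$. We obtain $q=p+v+t\in P$ with $\|t\|_p\le C\eps\gamma^2$. Hence $|t|\le C\eps\gamma$ and $|(x-p)\cdot t|\le4\|t\|_p\le C\eps\gamma^2$. Therefore
\[
|x-q|^2-|x-p|^2=|v+t|^2-2(x-p)\cdot(v+t)=-|v|^2+O(\eps\gamma^2).
\]
This is negative for small $\eps$, contradicting the choice of $p$.
\end{proof}

Taking $F_2=\R^d$ gives a filtration for every $f$. So the net bound $N^d$ is never optimal when $m<d$.

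\begin{corollary}[Upper Bound - Arbitrary Maps]\label{cor:all}
For every $f$, regular or not, $\nu(N)=O(N^{(2d+m)/3})$.
\end{corollary}

\subsection{Lower bounds}

The lower bound studies the squared distance to the prototypes. Accuracy forces this function to change slowly along the gradients of $f$. Commutators transfer that information to the other directions, where it limits the size of the cells. Regularity is not needed.

\begin{theorem}[Lower Bound]\label{thm:lower}
If $f$ is curved at an interior point $x_0$ of $K$, then
\[
\nu(N)=\Omega(N^{\kappa(x_0)})\qquad\text{and}\qquad\mathcal E_1(n)=\Omega(n^{-1/\kappa(x_0)}).
\]
\end{theorem}

\begin{proof}
Let $w_1\le\dots\le w_k=s$ be the finite weights at $x_0$. Choose brackets $Y_1,\dots,Y_k$ of these lengths whose values at $x_0$ form a basis of $\bigcup_jV_j(x_0)$. Write $B_R=B(x_0,R)$. By curvedness and compactness of the unit sphere, there are $\rho,c_1\in(0,1)$ with the following properties. The closed ball $\overline{B}_{4\rho}$ lies in $K$, the $Y_i$ are independent on it, and for all $x\in B_{4\rho}$ and $u\in\R^d$,
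\begin{equation}\label{eq:dich}
|D^2f(x)[u,u]|\ge c_1|u|^2\qquad\text{or}\qquad|u\cdot Y_i(x)|\ge c_1|u|\ \text{ for some }i .
\end{equation}
Fix a small $\eta\in(0,\rho)$. Constants $C$ are independent of $\eta$ and of the prototypes.

\emph{Step 1: a truncated distance.} Let $P$ be any nonempty finite set of labeled prototypes. Put $Q(u)=|u|^2/2$ for $|u|\le\eta$, and $Q(u)=\eta|u|-\eta^2/2$ otherwise. Define
\[
\psi(x)=\min_{p\in P}Q(x-p),\qquad v(x)=\nabla Q(x-p(x)).
\]
Thus $v(x)$ is $x-p(x)$, shortened to length $\eta$ if it is longer. Since $\nabla Q$ is $1$-Lipschitz,
\begin{equation}\label{eq:semi}
\psi(x')\le\psi(x)+v(x)\cdot(x'-x)+\tfrac12|x'-x|^2\qquad\text{for all }x,x' .
\end{equation}
The function $\psi$ is Lipschitz, with $\nabla\psi=v$ almost everywhere. The function $|v|=\min(\eta,\operatorname{dist}(\cdot,P))$ is $1$-Lipschitz. For $x\in B_{2\rho}$ put
\[
x_\tau=x-\tau v(x),\qquad e(x)=\int_{1/4}^{1/2}|f(x_\tau)-\lambda(p(x))|\,d\tau .
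\]
We will show that, for small enough $\eta$, there are $c,\delta_0>0$ such that
\begin{equation}\label{eq:goal}
0<\delta\le\delta_0\ \text{ and }\ \int_{B_{2\rho}}e\le\delta\qquad\Longrightarrow\qquad|P|\ge c\,\delta^{-\kappa(x_0)} .
\end{equation}

\emph{Step 2: both problems reduce to \eqref{eq:goal}.} Add \eqref{eq:semi} to the same inequality with $x$ and $x'$ exchanged. This gives $(v(x)-v(x'))\cdot(x-x')\le|x-x'|^2$. So for $\tau\in[1/4,1/2]$, the map $x\mapsto x_\tau$ is injective with a $2$-Lipschitz inverse. The point $x_\tau$ lies in $K$ and has $p(x)$ as its unique nearest prototype. Hence $\int_{B_{2\rho}}e\le2^d\|f-\hat f\|_{L^1(K)}$, and \eqref{eq:goal} gives the bound on $\mathcal E_1$.

Now suppose that $P\subset K_1$ perfectly separates the data, and let $\lambda=f$. Take $x\in B_{2\rho}\setminus P$, $\tau\in[1/4,1/2]$ and $p=p(x)$. Then $x_\tau-p=(1-\theta)(x-p)$ with $\theta\ge\frac14\min(1,\eta/\operatorname{diam}K_1)$. Since $Df$ has full rank, there is a data point $x'$ within $C\gamma$ of $x_\tau$. Let $q=p(x')$, so $f(q)=f(x')$. The nearest point properties of $q$ and $p$ give
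\[
|q-p|^2\le2(x'-p)\cdot(q-p)\le(1-\theta)|q-p|^2+2|x'-x_\tau|\,|q-p| .
\]
Thus $|q-p|\le C\gamma/\theta$. As $f$ is Lipschitz on $K_1$, we get $|f(x_\tau)-f(p)|\le C\gamma/\eta$. So \eqref{eq:goal}, with $\delta=C\gamma/\eta$, gives the bound on $\nu$.

\emph{Step 3: control along brackets.} Assume the hypothesis of \eqref{eq:goal}. For $R\le2\rho$ define
\[
I(R)=\int_{B_R}|v|^2,\qquad\mu(R)=\sup_{B_R}|v|\le\eta,\qquad J(R)=\delta+\mu(R)I(R).
\]
Expand $f(x-\tau v)$ to second order in $\tau$. All norms on quadratic polynomials are equivalent, so $|Df(x)v|+|D^2f(x)[v,v]|\le C(e(x)+|v|^3)$, where $v=v(x)$. Therefore
\begin{equation}\label{eq:first}
\int_{B_R}\big(|Df\,v|+|D^2f[v,v]|\big)\le CJ(R).
\end{equation}

Let $T^\pm_r$ be the maps in \eqref{eq:comm} for $Y_i$, and put $\Delta_{i,r}(x)=\sum_\pm|\psi(T_r^\pm x)-\psi(x)|$. The derivative of $\psi$ along $X_l$ is $v\cdot X_l$ almost everywhere, and this is a component of $Df\,v$. Integrate along the flows that make up $T^\pm_r$ and change variables. Their Jacobians are bounded above and below, so for $R\in[\rho,2\rho]$ and small $r$,
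\begin{equation}\label{eq:flow}
\int_{B_{R-Cr}}\Delta_{i,r}\le Cr\int_{B_R}|Df\,v|\le CrJ(R).
\end{equation}
Next apply \eqref{eq:semi} with $x'=T^\pm_rx$, choosing the sign opposite to that of $v\cdot Y_i$. This gives the pointwise bound
\begin{equation}\label{eq:point}
|v\cdot Y_i|\le r^{-w_i}\Delta_{i,r}+Cr|v|+Cr^{w_i}.
\end{equation}

\emph{Step 4: the mean of $|v|^2$ is $O(\delta)$.} Let $R\in[\rho,2\rho]$, and let $x\in B_R$ have $v=v(x)\ne0$. Suppose the second alternative of \eqref{eq:dich} holds for $u=v$ and the index $i$. Let $r$ be the largest power of $1/2$ with $r^{w_i}\le c_2|v|$, where $c_2\le1$ is a small constant. Then $r\le\mu(R)^{1/s}$. If $c_2$ and $\eta$ are small, the last two terms of \eqref{eq:point} sum to at most $c_1|v|/2$. Since $r^{w_i}\ge2^{-s}c_2|v|$, it follows that $|v|^2\le C\Delta_{i,r}(x)$. Under either alternative, then,
\[
|v|^2\le C|D^2f[v,v]|+C\sum_i\sum_{r}\Delta_{i,r},
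\]
where $r$ runs over the powers of $1/2$ that are at most $\mu(R)^{1/s}$. These powers have bounded sum, so \eqref{eq:first} and \eqref{eq:flow} give
\[
I\big(R-C\mu(R)^{1/s}\big)\le CJ(R)\le C\delta+C\eta I(R).
\]
Since $|v|$ is $1$-Lipschitz and $\mu(R)\le R$, we also have $\mu(R)^{d+2}\le CI(R)$. Put $\sigma=1/(s(d+2))$. For small $\eta$ we conclude that
\[
I\big(R-C_3I(R)^\sigma\big)\le C_3\delta+\tfrac14I(R).
\]
Start with $R_0=2\rho$, and set $R_{l+1}=R_l-C_3I(R_l)^\sigma$ for as long as $I(R_l)>4C_3\delta$. Each step at least halves $I$, and $I(R_0)\le C\eta^2$. The total loss of radius is thus at most $C\eta^{2\sigma}$, which is below $\rho/2$ for small $\eta$. The process stops because $\delta>0$. Hence
\begin{equation}\label{eq:energy}
I(3\rho/2)\le C\delta,\qquad J(3\rho/2)\le C\delta .
\end{equation}

\emph{Step 5: counting cells.} Take $r=\delta^{1/(2w_i-1)}$ in \eqref{eq:point}. By \eqref{eq:flow}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, for small $\delta$ we have
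\[
\int_{B_\rho}|v\cdot Y_i|\le C\big(\delta r^{1-w_i}+r\sqrt\delta+r^{w_i}\big)\le C\delta^{\alpha(w_i)} .
\]
By Markov's inequality, on at least half of the volume of $B_\rho$ we have both $|v|\le C\sqrt\delta$ and $|v\cdot Y_i|\le C\delta^{\alpha(w_i)}$ for all $i$. If $\delta_0$ is small, then at such a point $x$ we have $|v|<\eta$. So $v=x-p$ with $p=p(x)\in B_{2\rho}$. Replacing $Y_i(x)$ by $Y_i(p)$ changes $v\cdot Y_i$ by $O(\delta)$. Thus $x$ belongs to
\[
\big\{x':\ |x'-p|\le C\sqrt\delta,\ \ |(x'-p)\cdot Y_i(p)|\le C\delta^{\alpha(w_i)}\text{ for }i\le k\big\}.
\]
The $Y_i(p)$ are uniformly independent, so this set has volume at most $C\delta^{(d-k)/2+\sum_{i\le k}\alpha(w_i)}=C\delta^{\kappa(x_0)}$. At most $|P|$ such sets cover half of $B_\rho$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Exact orders and the worst case}

For regular maps the two bounds meet.

\begin{theorem}[Exact Order - Classification and Regression]\label{thm:exact}
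Let $f$ be regular, and curved at some interior point of $K$. With $\kappa$ as in \eqref{eq:kappa},
\[
\nu(N)=\Theta(N^\kappa)\qquad\text{and}\qquad\mathcal E_q(n)=\Theta(n^{-1/\kappa})\quad\text{for all }1\le q\le\infty .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} with $F_j=V_j$ gives $\nu(N)=O(N^\kappa)$. Taking $N$ to be a small multiple of $n^{1/\kappa}$, it also gives $\mathcal E_\infty(n)=O(n^{-1/\kappa})$. Theorem~\ref{thm:lower} gives the lower bounds for $\nu$ and $\mathcal E_1$. The other values of $q$ follow from H\"older's inequality.
\end{proof}

We next compare 1NN with constants on arbitrary convex cells. Following \citet{davydov}, cover $K$ by a grid of cubes of side $\sqrt\gamma$. Slice each cube by level sets, $\gamma$ apart, of the linearizations of $f_1,\dots,f_m$. This gives $O(\gamma^{-(d+m)/2})$ convex cells, on each of which $f$ varies by $O(\gamma)$. So $n$ convex cells always achieve uniform error $O(n^{-2/(d+m)})$.

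\begin{corollary}[Voronoi Cells and Convex Cells]\label{cor:convex}
Under the assumptions of Theorem~\ref{thm:exact}, $\mathcal E_q(n)=O(n^{-2/(d+m)})$ if and only if $U$ is foliated by $m$-dimensional submanifolds orthogonal to the level sets of $f$. Otherwise 1NN needs polynomially more cells than a general convex partition for the same accuracy.
\end{corollary}

\begin{proof}
Exactly $m$ weights equal $1$, and $\alpha(w)=\frac12+\frac1{4w-2}$. Hence
\[
\kappa=\frac{d+m}2+\sum_{i:\,2\le w_i<\infty}\frac1{4w_i-2}.
\]
The sum is empty exactly when $V_1$ is closed under brackets. By the Frobenius theorem, this is equivalent to the existence of the foliation.
\end{proof}

Finally we ask how large $\kappa$ can be. Let $2\le m\le d$, and let $M_j$ be the dimension of the degree-$j$ part of the free Lie algebra on $m$ generators. By Witt's formula, these numbers are determined by $\sum_{i\mid j}iM_i=m^j$. List $M_1$ ones, then $M_2$ twos, and so on. Call the first $d$ terms $w_1^*,\dots,w_d^*$, and put $\kappa^*(m,d)=\sum_i\alpha(w_i^*)$. For $m=2$ the list begins
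\[
1,1,2,3,3,4,4,4,5,5,5,5,5,5,\ldots
\]

\begin{corollary}[Worst Case and Typical Case]\label{cor:worst}
Let $2\le m\le d$. Every regular $f$ has $\nu(N)=O(N^{\kappa^*(m,d)})$. For almost every polynomial map $f:\R^d\to\R^m$ of degree at most $d$, and almost every $x$, we have $\nu(N)=\Theta(N^{\kappa^*(m,d)})$ when $U$ is a small enough neighborhood of $x$. For fixed $m$ and $d\to\infty$,
\[
\kappa^*(m,d)=\frac d2+(1+o(1))\frac{d}{4\log_md}.
\]
\end{corollary}

\begin{proof}
We always have $\dim V_j\le M_1+\dots+M_j$. So $w_i\ge w_i^*$, and Theorem~\ref{thm:upper} gives the first claim.

For the second claim, it suffices to find one polynomial map of degree at most $d$ for which some brackets of lengths $w_1^*,\dots,w_d^*$ are independent at $0$. Their determinant is then a nonzero polynomial in $x$ and the coefficients of $f$. Wherever it does not vanish, $Df$ has rank $m$ and the weights are exactly $w_i^*$, so Theorem~\ref{thm:exact} applies.

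Quotient the free Lie algebra by all degrees above $w_d^*$, and by a subspace of degree $w_d^*$ chosen so that the quotient has dimension $d$. Give the coordinate $x_l$ weight $w_l^*$. In graded exponential coordinates on the corresponding nilpotent group, the left-invariant generators have the form
\[
\hat X_k=\partial_k+\sum_{l>m}a_{kl}(x)\,\partial_l,\qquad k\le m,
\]
where $a_{kl}$ is a homogeneous polynomial of weighted degree $w_l^*-1$. At the origin, their brackets of length $j$ span the coordinate directions of weight $j$. Define
\[
f_k(x)=x_k+\sum_{l>m}a_{kl}(x)\,x_l ,
\]
which has degree at most $w_d^*\le d$.

Call the weighted degree of a monomial $h$, minus $w_i^*$, the order of the field $h\,\partial_i$. Orders add under brackets, and $\hat X_k$ has order $-1$. The difference $\nabla f_k-\hat X_k$ is the sum of the fields $x_l(\partial_ia_{kl})\partial_i$. Such a field vanishes unless $w_i^*<w_l^*$, and then it has order $2(w_l^*-w_i^*)-1>-1$. So a bracket of length $j$ of the gradients differs from that of the $\hat X_k$ by terms of order greater than $-j$. At the origin, these terms involve only directions of weight less than $j$. By induction on $j$, the space $V_j(0)$ is the span of the directions of weight at most $j$, as required.

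For the last claim, $M_j\sim m^j/j$ gives $w_d^*\sim\log_md$. For each $\theta\in(0,1)$, only $O(d^\theta)$ of the $w_i^*$ are below $\theta\log_md$. Summing $\alpha(w)=\frac12+\frac1{4w-2}$ completes the proof.
\end{proof}

\section{Computational Results}

For a regular map, the exponent can be computed by differentiation and linear algebra at a single point, without searching for prototypes. Algorithm~\ref{algo} does this. By the Jacobi identity it is enough to bracket with the gradients. By regularity, the rank never grows again once it fails to grow.

\begin{algorithm}[h]
\KwIn{A regular map $f$ and a point $x\in U$.}
\KwResult{The exponent $\kappa$.}
$\mathcal B\leftarrow\{\nabla f_1,\dots,\nabla f_m\}$;\quad $r\leftarrow m$;\quad $\kappa\leftarrow m$\;
\For{$j=2,3,\ldots$}{
 $\mathcal B\leftarrow\mathcal B\cup\{[\nabla f_k,Y]:k\le m,\ Y\in\mathcal B\}$\;
 $r'\leftarrow\dim\operatorname{span}\{Y(x):Y\in\mathcal B\}$\;
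 \lIf{$r'=r$}{\KwRet $\kappa+(d-r)/2$}
 $\kappa\leftarrow\kappa+(r'-r)\,j/(2j-1)$;\quad $r\leftarrow r'$\;
}
\caption{FindExponent: the order of the optimal number of prototypes}\label{algo}
\end{algorithm}

The following values are exact symbolic calculations. Each example satisfies the assumptions of Theorem~\ref{thm:exact}.

\begin{center}
\begin{tabular}{lcccc}
\hline
Classes & $d$ & $m$ & Weights & Prototypes\\
\hline
Concentric circles & 2 & 1 & $1,\infty$ & $\Theta(N^{3/2})$\\
Coaxial circles & 3 & 2 & $1,1,\infty$ & $\Theta(N^{5/2})$\\
Hopf circles & 3 & 2 & $1,1,2$ & $\Theta(N^{8/3})$\\
Twisted lines & 3 & 2 & $1,1,2$ & $\Theta(N^{8/3})$\\
Twisted planes & 4 & 2 & $1,1,2,3$ & $\Theta(N^{49/15})$\\
\hline
\end{tabular}
\end{center}

For concentric circles take $f(x)=|x|$ on an annulus. The exponent agrees with the equal-allocation construction of \citet{source}. For coaxial circles take $f(x)=(\sqrt{x_1^2+x_2^2},\,x_3)$ away from the axis. In both cases all brackets of length at least two vanish, and $D^2f_1$ is nonzero along the circles.

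The Hopf circles are the level sets of
\[
f(x)=\frac{2x_3+\mathrm i\,(|x|^2-1)}{2(x_1+\mathrm i\,x_2)}\in\mathbb C=\R^2,
\]
and we take the solid torus $K=\{|f|\le1\}$. They are round, pairwise linked circles, obtained by stereographic projection from the Hopf fibration of $S^3$. On the unit quaternions $q$, the fibers are tangent to the field $\mathrm iq$. The fields $\mathrm jq$ and $\mathrm kq$ span the normal planes, and their bracket is $\pm2\mathrm iq$. Stereographic projection preserves orthogonality, so $V_2=\R^3$. Coaxial circles and Hopf circles have the same order of margin, curvature, length and number of classes, yet the Hopf circles need $\Theta(N^{1/6})$ times as many prototypes.

The last two rows are cases of
\[
f(x)=\big(x_1,\ x_2+x_1x_3+x_1^2x_4+\dots+x_1^{d-2}x_d\big),
\]
whose classes are affine subspaces. Put $c(x_1)=(0,1,x_1,\dots,x_1^{d-2})$. Then $V_1$ is spanned by $\partial_1$ and $c$, so $V_j$ is spanned by $\partial_1,c,c',\dots,c^{(j-1)}$. The weights are $1,1,2,\dots,d-1$, and every term $w/(2w-1)$ therefore occurs for perfectly flat classes. By contrast, the parallel lines of $f(x)=(x_1,x_2)$ in a cube need only one prototype each. This last example shows that the curvature assumption cannot be dropped when some weights are infinite.

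\section{Conclusion}

Margin and curvature do not determine how many prototypes a 1NN classifier needs. For regular curved families of level sets, the missing information is the sequence of dimensions spanned by Lie brackets of the normal fields. A direction first reached by a bracket of length $w$ contributes a factor $N^{w/(2w-1)}$, and a direction never reached contributes $N^{1/2}$. The same exponent governs regression, even with freely chosen prototypes and labels. Concentric circles have no twisting and so lie at the mild end of this scale, while typical polynomial families of higher codimension lie at the worst end.

We have determined orders of growth and not leading constants. Our lower bound for perfect separation assumes that prototypes lie on their classes, an assumption the regression bound does not need. If the bracket ranks drop inside the dataset, Theorem~\ref{thm:lower} and Corollary~\ref{cor:all} still apply, and they match whenever $V_2=\R^d$ at one interior point. It remains open whether $\nu(N)=O(N^{\max_K\kappa(x)})$ for all irregular maps.

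\begin{thebibliography}{99}

\bibitem[Davydov(2012)]{davydov}
O.~Davydov. Approximation by piecewise constants on convex partitions. \emph{Journal of Approximation Theory}, 164:346--352, 2012.

\bibitem[Davydov et~al.(2019)]{dks}
O.~Davydov, O.~Kozynenko, and D.~Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.

\bibitem[Di~Marco and Iacobelli(2026)]{dimarco}
M.~Di~Marco and M.~Iacobelli. Quantization of measures in Carnot groups. arXiv:2606.09373, 2026.

\bibitem[Gottlieb et~al.(2014)]{gkn}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368, 2014.

\bibitem[Hart(1968)]{hart}
P.~E. Hart. The condensed nearest neighbor rule. \emph{IEEE Transactions on Information Theory}, 14:515--516, 1968.

\bibitem[H\"ormander(1967)]{hormander}
L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Mathematica}, 119:147--171, 1967.

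\bibitem[Jung(1901)]{jung}
H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{Journal f\"ur die reine und angewandte Mathematik}, 123:241--257, 1901.

\bibitem[Mauhart and Michor(1992)]{michor}
M.~Mauhart and P.~W. Michor. Commutators of flows and fields. \emph{Archivum Mathematicum}, 28:229--236, 1992.

\bibitem[Montgomery(2002)]{montgomery}
R.~Montgomery. \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.

\bibitem[Nagel et~al.(1985)]{nsw}
A.~Nagel, E.~M. Stein, and S.~Wainger. Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Mathematica}, 155:103--147, 1985.

\bibitem[Oertel and Swiatkowski(2003)]{oertel}
U.~Oertel and J.~Swiatkowski. Contact structures, $\sigma$-confoliations, and contaminations in 3-manifolds. arXiv:math/0307177, 2003.

\bibitem[Sucholutsky and Schonlau(2020a)]{lo}
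I.~Sucholutsky and M.~Schonlau. `Less than one'-shot learning: Learning $N$ classes from $M<N$ samples. arXiv:2009.08449, 2020.

\bibitem[Sucholutsky and Schonlau(2020b)]{source}
I.~Sucholutsky and M.~Schonlau. Optimal 1-NN prototypes for pathological geometries. arXiv:2011.00228, 2020.

\bibitem[Thurston(1974)]{thurston}
W.~Thurston. The theory of foliations of codimension greater than one. \emph{Commentarii Mathematici Helvetici}, 49:214--231, 1974.

\bibitem[Varricchio et~al.(2017)]{varricchio}
V.~Varricchio, B.~Paden, D.~Yershov, and E.~Frazzoli. Efficient nearest-neighbor search for dynamical systems with nonholonomic constraints. arXiv:1709.07610, 2017.

\bibitem[Wilfong(1991)]{wilfong}
G.~Wilfong. Nearest neighbor problems. In \emph{Proceedings of the Seventh Annual Symposium on Computational Geometry}, pages 224--233, 1991.

\end{thebibliography}

\end{document}
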